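# Dynamic Groves Mechanisms for Partially-Synchronized DEC-MDPs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Seuken, Cavallo, and Parkes (2008) introduced the dynamic-Groves# mechanism for agents who have private states, take private actions, and sometimes lose contact with the center. Their main theorem says that it is efficient and Bayes-Nash incentive compatible. We give a short proof that treats all deviations at once: an agent can restrict itself to Markov strategies, and the center could have run any such strategy on the agent's behalf. The proof applies to discrete models with bounded rewards and a finite or discounted horizon. It requires that the center plan optimally given its full history and that deferred payments eventually be settled. Truthful play is then a best response on the equilibrium path, and off the path whenever the agent is accessible or has been truthful since it last was. Examples show that these two requirements matter, and that the guarantee cannot extend to every off-path history.

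## Introduction

Picture a harbor office that coordinates a fleet of fishing boats. Each skipper privately knows the boat's position and catch, and privately decides where to sail. The office assigns berths and recommends routes, but boats drift out of radio range, and then neither messages nor money can reach them. A skipper might lie about the catch, leave the radio off, or ignore the recommended route. A skipper might also combine these, staying silent today in order to profit from a different route tomorrow.

Seuken, Cavallo, and Parkes (2008), henceforth SCP, model such problems as *partially-synchronized DEC-MDPs*. Their dynamic-Groves# mechanism credits each agent with the expected rewards of the others and pays out the balance whenever the agent reports. Their main result (Theorem 6) is that this mechanism is efficient and Bayes-Nash incentive compatible.

The original proof introduces beliefs over the center's "observation states" and invokes the one-deviation principle. It then considers in turn a false report, a wrong action while accessible, combinations of the two, and a wrong action while inaccessible. It also rests on a sufficient-statistic claim whose proof is omitted.

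Our proof needs no sufficient statistic for the center and no classification of deviations. One factorization of probabilities shows that a deviating agent earns the social welfare and faces an ordinary MDP. A Markov strategy for that MDP is something the center could have carried out itself, so it cannot beat the center's optimal plan. The only result we import is the textbook fact that Markov policies suffice in an MDP.

Three points in the original statement need care. The center must remember more than SCP's observation state. An agent who is inaccessible at the end must still be paid. Finally, incentive compatibility "for any belief state" cannot include the beliefs of an agent who hid from the center and then lost contact. We show by example that the statement is false without each of these corrections, and we prove it with them.

### Related Work

Paying each agent the rewards of the others goes back to Groves (1973). Dynamic versions are due to Cavallo, Parkes, and Singh (2006), Bergemann and Välimäki (2010), and Athey and Segal (2013), the last of whom allow private actions. Cavallo, Parkes, and Singh (2007; 2009) treat inaccessible agents and deferred payments. SCP combine inaccessibility with private actions, and theirs is the only earlier proof we know for that combination.

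The ingredients of our proof are known. Letting the center imitate a deviation is the idea of the revelation principle (Myerson 1986), and SCP apply it to single-period deviations. Proving conditional independence given shared information, and then reducing one agent's problem to an MDP, is a standard method in decentralized control. Our Lemma 1 and Step 2 parallel Proposition 2 and Lemmas 3–4 of Mahajan (2013, arXiv version). What we add is the observation that this reduction puts a whole deviating strategy into exactly the form of the center's emergency policies, so that a single imitation argument suffices.

## Partially-Synchronized DEC-MDPs

There are agents $1,\dots,n$ and a center $c$. Periods are indexed by $0\le t<T$, where $T\le\infty$. The discount factor satisfies $0<\gamma\le1$, with $\gamma<1$ if $T=\infty$.

**Definition 1 (PS-DEC-MDP).** *The model has the following parts.*

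- *The center has states $S_c$, actions $A_c$, and transition law $P_c(\cdot\mid s_c,a_c)$.*
- *Agent $j$ has states $S_j$, actions $A_j$, transition law $P_j(\cdot\mid s_j,s_c,a_j,a_c)$, and bounded reward $R_j(s_j,s_c,a_j,a_c)$.*
- *A subset $AS_j\subseteq S_j$ of states is accessible. When $s_j\notin AS_j$, neither $P_j$ nor $R_j$ depends on $(s_c,a_c)$.*
- *All these sets are finite or countable. Transitions are drawn independently given the current states and actions, and all agents start accessible.*

We need no bound on how long an agent stays inaccessible. Like SCP, we take the center's own reward to be zero; otherwise it is added to the welfare and to every transfer below.

In each period agent $j$ sends a message in $AS_j\cup\{\varepsilon\}$, where $\varepsilon$ denotes silence. An inaccessible agent must be silent. Agents observe their own states, actions, and rewards. An accessible agent may also learn anything the center knows, while an inaccessible agent receives nothing.

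### Policies and Values

The *record* $h^t$ lists the center's states and all messages in periods $0,\dots,t$. A *meta-policy* $\pi$ assigns to each record an action for the center and, for each agent who has just reported a state, a *local policy*. A local policy maps the agent's state and the period to an action. It covers the current period and serves as the emergency policy if contact is then lost. An agent is *truthful* if it reports its true state whenever accessible and always follows the latest local policy it has received.

The center's belief $\mu_j(\cdot\mid h^t)$ about $s_j^t$ is computed as follows. Start agent $j$ at the time and state of its last report, with the center's state and action of that period. Run it under the local policy it then received, and condition on its being inaccessible in all later periods up to $t$. For an agent reporting in period $t$, this gives a point mass. For a truthful agent the conditioning event has positive probability, so the belief is defined.

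Write $R_j^k$ for agent $j$'s reward in period $k$. The *welfare* from period $t$ is
$$W^t=\sum_{t\le k<T}\gamma^{k-t}\sum_j R_j^k .$$
Let $V^\pi(h^t)$ be its expectation when the states $s_j^t$ are drawn independently from the beliefs $\mu_j(\cdot\mid h^t)$ and all agents are truthful from then on.

**Definition 2 (Optimality).** *A meta-policy $\pi^*$ is optimal if $V^{\pi^*}(h^t)\ge V^{\pi}(h^t)$ for every record $h^t$ at which the beliefs are defined and every meta-policy $\pi$ that agrees with $\pi^*$ before period $t$.*

As in SCP, the mechanism takes an optimal meta-policy as given. SCP write theirs as a function of a summary of the record, which they assert loses nothing. Whenever that is so, their policy is covered by Definition 2.

## Incentive Analysis

An agent's *payoff* is the discounted sum of its rewards and payments. Its strategy may be randomized and may depend on everything it has observed.

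**Mechanism 1 (Dynamic-Groves#).** *The center follows an optimal meta-policy $\pi^*$. In period $t$ it credits agent $i$ with the transfer*
$$X_i(h^t)=\sum_{j\ne i}\ \sum_{s\in S_j}\mu_j(s\mid h^t)\,R_j\big(s,s_c^t,\pi_j(s,t),a_c^t\big),$$
*where $\pi_j$ is the latest local policy sent to $j$, and terms with an undefined belief are zero. If agent $i$ reports in period $t$ after $\delta\ge0$ silent periods, it is paid*
$$\hat X_i^t=\sum_{k=t-\delta}^{t}\gamma^{k-t}X_i(h^k).$$

Let $D_i$ be the sum of $\gamma^kX_i(h^k)$ over those periods $k$ whose transfer is never paid out.

**Assumption 1 (Settlement).** *Almost surely, $D_i\ge0$ under every available strategy, and $D_i=0$ if agent $i$ is truthful from some period on.*

The first clause is SCP's requirement that debts cannot be escaped. The second is implicit in their claim that deferral preserves expected payments. Both hold if accounts are closed with interest at a finite horizon, or if $T=\infty$ and every agent must keep reporting from time to time.

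### The Main Theorem

We use the following standard fact (Puterman 1994, Chapters 4 and 6).

**Fact 1.** *Consider an MDP with countably many states and actions, bounded rewards, and either a finite horizon or a discount factor below 1. From any state, the supremum of the expected discounted reward over all history-dependent randomized policies equals the supremum over deterministic Markov policies.*

**Lemma 1.** *Let all agents other than $i$ be truthful, and let $i$ use any strategy. Given $h^t$ and $i$'s states and actions through period $t$, the states $s_j^t$ for $j\ne i$ are independent with laws $\mu_j(\cdot\mid h^t)$.*

*Proof.* Let $\omega_j$ list agent $j$'s states and actions through period $t$. The record determines the center's decisions, and together with $\omega_j$ it determines everything $j$ observes. The chain rule therefore gives
$$\Pr(h^t,\omega_1,\dots,\omega_n)=F_c(h^t)\prod_j F_j(h^t,\omega_j).$$
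Here $F_c$ collects the center's transition probabilities, and $F_j$ collects the probabilities of $j$'s transitions and choices. So the $\omega_j$ are independent given $h^t$. If $j$ is truthful, its last report fixes its state at that time, and the terms of $F_j$ from then on are the weights that define $\mu_j$. □

**Theorem 1.** *Under Assumption 1, dynamic-Groves# is efficient and Bayes-Nash incentive compatible. More precisely, if the other agents are truthful, then being truthful maximizes agent $i$'s expected payoff from period $t$ on whenever*

1. *agent $i$ is accessible in period $t$, whatever it did earlier; or*
2. *agent $i$ has been truthful since the start of its last accessible period.*

Every history of truthful play meets one of these conditions.

*Proof.* Truthful play implements $\pi^*$, which gives efficiency.

For incentives, fix $i$. Whenever it is accessible, show it the whole record, including the other agents' current messages, before it moves. This only enlarges its set of strategies, and truthful play ignores the extra information. If truthful play is optimal for every realization of that information, it is optimal under every belief about it.

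**Step 1: The agent maximizes welfare.** We have $\gamma^t\hat X_i^t=\sum_{k=t-\delta}^t\gamma^kX_i(h^k)$, so deferral does not change the present value of any transfer that is paid. Transfers credited before period $t$ are sunk. By Lemma 1, under any strategy of $i$, the transfer $X_i(h^k)$ is the conditional expectation of $\sum_{j\ne i}R_j^k$ given $h^k$ and $i$'s own history. Hence $i$'s expected payoff from period $t$ is
$$\text{constant}+E[W^t]-\gamma^{-t}E[D_i],$$
with expectations conditional on what $i$ knows. By Assumption 1, it suffices to show that truthful play maximizes $E[W^t]$.

**Step 2: Markov strategies suffice.** Let $\tau\le t$ be $i$'s last accessible period. Its *view* in period $t$ is the triple $(t,s_i^t,h^\tau)$, with its own period-$t$ message omitted if $\tau=t$. Its *move* is a message and an action.

By Lemma 1, the law of the rest of the system at $\tau$ is determined by $h^\tau$. From then until $i$ is next accessible, the rest of the system hears only silence from $i$. Meanwhile $i$'s transitions depend on the rest only through $(s_c^\tau,a_c^\tau)$, which $h^\tau$ determines. So the two sides evolve independently given $h^\tau$. Consequently, the expected total reward in period $t$ and the law of the next view depend on $i$'s history only through its current view and move.

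Thus $i$ faces an MDP whose states are views. By Fact 1, we need only compare truthful play with strategies $\sigma$ that map views deterministically to moves.

**Step 3: The center can run $\sigma$ itself.** Suppose $i$ is accessible in period $t$, and let $h$ be the record completed by its true report. By Lemma 1, truthful play yields expected welfare $V^{\pi^*}(h)$.

Define a meta-policy $\pi'$ that differs from $\pi^*$ only at $h$ and its extensions. There the center keeps a *shadow record* $\tilde h$, which copies the real record except for $i$'s reports from period $t$ on. When $i$ reports state $s$ in period $k$, the center does two things:

- It applies $\sigma$ to the view formed from $k$, $s$, and the shadow record, and enters the resulting message in $\tilde h^k$ in place of $s$.
- It sends $i$ the local policy that plays the resulting action now, and plays the action of $\sigma(k',s',\tilde h^k)$ in each inaccessible state $s'$ and period $k'>k$.

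In every period, the center's action and the other agents' local policies are those that $\pi^*$ assigns to $\tilde h$.

By induction on the period, truthful play under $\pi'$ generates the same distribution of states and actions as $\sigma$ does under $\pi^*$, with $\tilde h$ in the role of the record. Therefore
$$E_\sigma[W^t]=V^{\pi'}(h)\le V^{\pi^*}(h),$$
which proves the claim under condition 1.

A history satisfying condition 2 is reached with positive probability by truthful play from $i$'s last accessible period. A gain at that history would give a gain in that earlier period, by playing truthfully until the history occurs. We have just ruled this out. □

The optimality of $\pi^*$ enters the incentive argument only in the last displayed inequality. So the proof also covers an agent who misreports its *model* at the outset. Such a report merely replaces $\pi^*$ by another meta-policy, and Steps 1–3 still bound the agent's payoff by $V^{\pi^*}(h^0)$.

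### Scope of the Theorem

The proof is now complete. We next show why the three corrections in the introduction are needed. In the examples $\gamma=1$, states include the period, and unspecified rewards are zero. With a single agent there are no transfers.

**Example 1 (The center's memory).** SCP's observation state consists of the center's current state, each agent's last report, and the age of that report. Consider one agent with one action.

- In periods 1 and 2 the center's state is the same fair bit $b$. The agent is accessible in period 1 and earns $b$, so it learns $b$.
- In period 2 the agent is accessible, and its state is an independent fair bit $u$. Its next state $y$ equals $b$ with probability $2/3$ and $u$ otherwise.
- In period 3 the agent is inaccessible and the center's state is blank. The center guesses $y$, and the guess becomes its next state.
- In period 4 the agent is accessible, still holds $y$, and earns 1 if the guess was right.

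The best policy based on the observation state guesses the reported $u$ and succeeds with probability $2/3$. By reporting $b$ instead, the agent raises this to $5/6$. So the observation state is not a sufficient statistic, and optimizing only over policies based on it does not give incentive compatibility.

**Example 2 (Settlement).** Let $T=2$. Agent 2 is always accessible and earns 2 in period 1. Agent 1's first action leads either to an accessible state worth 0 or to an inaccessible state worth 1. The center prescribes the latter. If an inaccessible agent forfeits its last transfer, agent 1 gets 1 by obeying and 2 by disobeying.

**Example 3 (Hiding, then losing contact).** There is one agent, and from period 1 on the center's state is a fixed fair bit $b$. In period 1 the agent is accessible and earns $b$. In period 2 it is in a single inaccessible state and guesses $b$. The guess becomes its accessible state in period 3, where it earns 1 if the guess was right.

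Suppose the agent stays silent in period 1. It then holds the local policy from period 0, which prescribes one fixed guess. But it knows $b$, so for one value of $b$ it gains by disobeying. This happens under every meta-policy.

Example 3 identifies the only kind of off-path history that suitable tie-breaking cannot handle.

**Proposition 1.** *Suppose Assumption 1 holds and the agents' action sets are finite. Then $\pi^*$ can be modified, without changing truthful play, so that Theorem 1 also covers every history at which $i$ is inaccessible and sent a report, true or false, in its last accessible period.*

*Proof.* Consider the local policy sent to $i$ at a record $h^\tau$. Call an entry $(s,k)$, with $s$ inaccessible and $k>\tau$, *used* if obedient play from the reported state reaches it with positive probability before the next accessible period.

Steps 2 and 3 do not depend on how $i$ arrived at its state in period $\tau$, so they apply with the reported state as the true one. Hence, at each used entry, the prescribed action attains the maximum in the optimality equation of $i$'s MDP at the view $(k,s,h^\tau)$. Replace each unused entry by an action attaining that maximum.

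Do this for all agents and records. Truthful agents never consult the changed entries. So the beliefs, the transfers, the optimality of the meta-policy, and every agent's MDP are unchanged. An obedient agent now takes maximizing actions until it is next accessible, and from there it obtains the optimal value by Theorem 1. Its play is therefore optimal. □

## Conclusion

We proved that dynamic-Groves# is efficient and Bayes-Nash incentive compatible when the center plans optimally on its full record and accounts are eventually settled. The proof rests on one observation: a Markov strategy for an agent who is out of contact is already an emergency policy. False reports, feigned inaccessibility, and disobedience are then excluded together by the optimality of the center's plan.

We have not addressed the cost of computing that plan or the mechanism's deficit. A natural next step is to try the same argument on dynamic-VCG payments with private actions.

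## References

Athey, S., and Segal, I. 2013. An efficient dynamic mechanism. *Econometrica* 81(6):2463–2485.

Bergemann, D., and Välimäki, J. 2010. The dynamic pivot mechanism. *Econometrica* 78(2):771–789.

Cavallo, R.; Parkes, D. C.; and Singh, S. 2006. Optimal coordinated planning amongst self-interested agents with private state. In *Proceedings of UAI*, 55–62.

Cavallo, R.; Parkes, D. C.; and Singh, S. 2007. Efficient online mechanisms for persistent, periodically inaccessible self-interested agents. In *DIMACS Workshop on the Boundary between Economic Theory and Computer Science*.

Cavallo, R.; Parkes, D. C.; and Singh, S. 2009. Efficient mechanisms with dynamic populations and dynamic types. Technical report, Harvard University.

Groves, T. 1973. Incentives in teams. *Econometrica* 41(4):617–631.

Mahajan, A. 2013. Optimal decentralized control of coupled subsystems with control sharing. *IEEE Transactions on Automatic Control* 58(9):2377–2382. arXiv:1112.6220.

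Myerson, R. B. 1986. Multistage games with communication. *Econometrica* 54(2):323–358.

Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Seuken, S.; Cavallo, R.; and Parkes, D. C. 2008. Partially-synchronized DEC-MDPs in dynamic mechanism design. In *Proceedings of AAAI*, 162–169.
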